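# What the Aggregate Demand of a Securities Market Reveals about Individual Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a finite group of price-taking agents, with constant risk aversion and full-support beliefs, who trade one security on each of $n$ logically independent events. An observer sees their total demand, exactly, on an open set of prices. For one event the group is known to be indistinguishable from a single agent. For two or more events we show that almost every group reveals its number of members, each member's risk aversion, and all of each member's conditional odds ratios. In groups of two or more, any one member's probabilities for the traded events remain hidden. More generally, we characterize when two groups have the same demand. They must share the equilibrium prices, the total risk tolerance, and the risk tolerance behind each *block* of belief, that is, each biconnected component of a Markov network together with its interaction parameters. The characterization holds for all beliefs when $n\le3$. For larger $n$ it holds whenever one of the two groups has *regular* beliefs, a class containing all pairwise Markov networks and almost all Markov networks on any given graph.

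## 1 BELIEF DISAGGREGATION

To *disaggregate* belief is to infer what the members of a group think from what the group does. Pennock and Wellman [1997] showed that a market in one security defeats any such attempt. If the agents have constant risk aversion, their total demand is that of a single "super-agent", whose belief is the logarithmic opinion pool. The same holds in a complete market, with a security for every state [Wilson, 1968; Rubinstein, 1974].

Many markets lie between these cases. They list a security for each of several events, and none for combinations of the events. We ask what an outside observer can learn from such a market. It has $n$ prices where the complete market has $2^n-1$, so one might expect it to disclose even less about its participants.

In fact it discloses much more. For $n\ge2$ and almost every group of agents with constant risk aversion, aggregate demand determines each agent's risk aversion and $2^n-n-1$ of the $2^n-1$ parameters of its belief. The observer need not see individual trades, alter anyone's endowment, or know how many agents there are.

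When beliefs contain conditional independencies, some information is lost, and the loss has a graphical description. Cut each agent's Markov network at its cut vertices. Aggregate demand records the resulting pieces and the total risk tolerance behind each, and does not otherwise record which pieces belong to the same agent. Theorem 11 proves this for all full-support beliefs on at most three events, and for any number of events under a regularity condition.

## 2 MARKETS IN LOGICALLY INDEPENDENT EVENTS

A state is a vector $\omega\in\{0,1\}^n$. Security $k$ pays $\omega_k$ dollars and costs $p_k\in(0,1)$. We assume throughout that:

1. Each agent has a fixed belief $P$, with $P(\omega)>0$ for all $\omega$.
2. Its utility for $y$ dollars is $-e^{-y/t}$. The constant $t>0$ is its *risk tolerance*, the reciprocal of its risk aversion.
3. Its demand $x(p)$ maximizes expected utility at the given prices.

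A *group* is a finite nonempty set of agents. Its *aggregate demand* is $\bar x=\sum_i x_i$, and its total tolerance is $T=\sum_i t_i$. Equilibrium prices solve $\bar x(p)=0$.

A *face* is obtained by fixing the outcomes of some events. We use the word both for the set of states and for the corresponding face of $[0,1]^n$. A *square* is a face with two free events, and the *odds ratio* of $P$ on a square is $P_{00}P_{11}/(P_{10}P_{01})$. Expand

$$\ln P(\omega)=\sum_{S\subseteq\{1,\dots,n\}}J_S\prod_{k\in S}\omega_k .$$

A *tilt* of $P$ is a distribution proportional to $P(\omega)z^\omega$, where $z^\omega=\prod_k z_k^{\omega_k}$. Two beliefs are tilts of each other iff they have the same $J_S$ for $|S|\ge2$, or equivalently the same odds ratios on all squares.

The *graph* of $P$, its minimal Markov network, joins $a$ and $b$ if $J_S\neq0$ for some $S\supseteq\{a,b\}$. Its edges are partitioned among its biconnected components, which are the bridges and the maximal 2-connected subgraphs. A component with vertex set $U$ defines a *block* of $P$, the function

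$$\beta(\omega)=\sum_{S\subseteq U,\ |S|\ge2}J_S\prod_{k\in S}\omega_k .$$

A block thus includes its numerical parameters. We also regard it as the belief on all $n$ events proportional to $e^{\beta}$. Every $S$ with $J_S\ne0$ is a clique, so $\ln P$ is an affine function plus the sum of its blocks. The *weight* of a block in a group is

$$m(\beta)=\sum_{i:\ \beta\text{ is a block of }P_i}t_i .$$

A belief is *regular* if, whenever two opposite squares of a three-dimensional face have odds ratios $w\neq1$ and $w'$, we have $w'\notin\{1,1/w\}$. This excludes context-specific independence [Boutilier et al., 1996] between a pair of events given all the others, and exact reversal of their dependence by one other event.

Every pairwise (Ising) model is regular, since there $w'=w$. Among the Markov networks on any fixed graph, the irregular ones lie in finitely many hyperplanes of the parameters $J_S$. Blocks and conditional beliefs of a regular belief are regular, and conditioning it on a face replaces its graph by the induced subgraph.

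Section 3 studies one agent. Its demand has singularities at complex prices, and we show that these determine its blocks if they are regular. Section 4 shows that different singularities cannot cancel in a sum, and draws the consequences for groups. Section 5 discusses earlier work.

## 3 INDIVIDUAL DEMAND

Let $Z(z)=\sum_\omega P(\omega)z^\omega$ and $Z_k=\partial Z/\partial z_k$. With $z_k=e^{-x_k/t}$, the agent's first-order conditions are

$$p_k=\mu_k(z):=z_kZ_k/Z .$$

They say that the tilt by $z$ has marginals $p$. For each $p\in(0,1)^n$ there is exactly one positive solution, and $\ln z(p)$ is the gradient of a strictly convex function [Wainwright and Jordan, 2008, Chapter 3].

**Proposition 1 (Form of Demand)** *Demand is*

$$x_k(p)=t\Big(\ln\frac{1-p_k}{p_k}+h^P_k(p)\Big),\qquad h_k^P=\ln\frac{Z_k}{Z|_{z_k=0}}, \tag{1}$$

*where $h^P$ is analytic on the closed cube $[0,1]^n$. On a face where event $k$ is free, $h_k^P$ is the corresponding function for the conditional belief.*

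**Proof.** Equation (1) rearranges the first-order conditions. Put $z_k=s_k/(1-s_k)$. The map $s\mapsto p$ is analytic near the closed cube. On each relatively open face it is the corresponding map for the conditional belief, and so is a bijection of that face.

In its Jacobian matrix at a point of a face, the row of a fixed event has only a diagonal entry, which is positive. The submatrix of the free events is a nonsingular covariance matrix times a positive diagonal matrix. Hence the inverse is analytic on the closed cube. Finally, $e^{h_k}$ is a ratio of polynomials in $s$ that are positive on the closed cube, and it restricts to faces as stated. □

Aggregate demand is therefore the gradient of a strictly concave function, and by (1) it points inward without bound near the boundary. So $\bar x(p)=b$ has a unique solution for every net supply $b$. In particular, equilibrium is unique, and an outsider who records the clearing prices for all small orders observes $\bar x$ on an open set.

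**Proposition 2 (Separation of Blocks)** *The function $h^P$ is a constant vector plus $\sum_\beta h^\beta$, where the sum is over the blocks of $P$.*

**Proof.** Let $\Pi^0$ be the product distribution with marginals $p$, and let $\Pi^\beta$ be the tilt of $\beta$ with these marginals. The ratio $r_\beta=\Pi^\beta/\Pi^0$ is proportional to $\exp(\beta(\omega)-h^\beta\cdot\omega)$. It depends only on the events of the block, and its $\Pi^0$-expectation given any one event is 1.

Fix $k$, and sum out the leaf blocks of the block–cut forest one at a time, keeping event $k$ to the end. This shows that $\Pi^0\prod_\beta r_\beta$ is a distribution with $k$th marginal $p_k$. It is also a tilt of $P$. Comparing exponents gives $h_k^P=J_{\{k\}}+\sum_\beta h_k^\beta$. □

Our task is to show that, for regular beliefs or for $n\le3$, there are no further relations.

### 3.1 COMPLEX PRICES

Let $X_P$ be the manifold of complex tables proportional to $P(\omega)z^\omega$ and summing to 1, where $z\in(\mathbb C\cup\{\infty\})^n$. It is unchanged by tilting $P$. Taking marginals defines $\mu:X_P\to\mathbb C^n$. The tables supported on a face $E$ form a submanifold $X_E$, and a critical point of $\mu|_{X_E}$ is a critical point of $\mu$. By replacing events with their complements, we may always assume that a face under discussion contains the state $0$.

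Let $H$ be the determinant whose rows are the vector $(Z,z_1Z_1,\dots,z_nZ_n)$ and its $n$ partial derivatives. This vector is $Z\cdot(1,\mu)$, so $\det(\partial\mu/\partial z)=H/Z^{n+1}$. Expanding along the column of event $k$ gives

$$H|_{z_k=0}=Z_k\cdot H_{\{\omega_k=0\}}, \tag{2}$$

where the last factor is the same determinant for the face $\omega_k=0$.

A critical point $\xi$ is a *fold* if $d\mu$ has a one-dimensional kernel on which $d(\det d\mu)$ is nonzero. This is a Zariski-open condition on critical points. Near a fold, $\mu$ has the form $(s_1^2,s_2,\dots,s_n)$ in suitable coordinates. The nearby critical points therefore map onto a smooth hypersurface. We call its germ at $\mu(\xi)$ the *branch germ* $\Gamma_P(\xi)$.

**Proposition 3 (Continuation)** *Suppose that $P$ and $P'$, conditioned on a face $E$, are tilts of each other. Let $Y$ be an irreducible subvariety of the critical set of $\mu|_{X_E}$. If $\Gamma_P=\Gamma_{P'}$ at one point of $Y$ that is a fold for both beliefs, then this holds at every such point.*

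**Proof.** The common folds form a Zariski-open subset of $Y$, which is connected. Represent the two germs at one of them by connected smooth hypersurfaces in a small ball. These also represent the germs at nearby points of $Y$. By the identity theorem, they share a germ at some point iff they coincide. So equality of the germs is a locally constant property. □

### 3.2 TWO SECURITIES

Let $F$ be the square $\omega_3=\dots=\omega_n=0$, and suppose that its odds ratio is $w\ne1$. For a $2\times2$ table $\pi$ define

$$\ell(\pi)=\pi_{00}+\pi_{11}+w(\pi_{10}+\pi_{01}),\qquad \nu(\pi)=\pi_{00}\pi_{11}-w\pi_{10}\pi_{01},$$

and put

$$\Delta_w(p_1,p_2)=w-(w-1)(p_1+p_2-1)^2+w(w-1)(p_1-p_2)^2 .$$

Direct expansion shows that every table with sum 1 and marginals $p_1,p_2$ satisfies

$$\Delta_w=\ell^2+4(w-1)\nu. \tag{3}$$

The functions $p_1,p_2,\ell$ are affine coordinates on these tables. Thus $X_F=\{\nu=0\}$ is the double cover $\ell^2=\Delta_w$ of the price plane. Its critical curve $R_F=\{\ell=0\}$ is a copy of the smooth conic $\Delta_w=0$. A *generic* point of $R_F$ will mean one outside a finite set. We record three facts.

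- Since $\Delta_w(p_1,0)=(1+(w-1)p_1)^2$, different odds ratios give different conics.
- The discriminant of $\Delta_w$ in $p_2$ is $-16w(w-1)^2p_1(1-p_1)$. So a line $p_1=\text{const}\notin\{0,1\}$ meets the conic in two distinct points, and likewise for $p_2$.
- Any arc of $R_F$ spans the three-dimensional linear space of tables with $\ell=0$. The table $\varepsilon_{ab}=(-1)^{a+b}$ lies outside this space.

We next examine how the other securities perturb the conic. For a table in $X_P$, let $M$ be its marginal on events 1 and 2, and let $\psi=4(w-1)\nu(M)$. Fix $k\ge3$. Let $\pi$ be the table of events 1 and 2 given $\omega_k=0$, and let $z_kq_{ab}$ be the odds of event $k$ given $(\omega_1,\omega_2)=(a,b)$. Write $q(\pi)=\sum q_{ab}\pi_{ab}$. Then

$$M=(1-p_k)\pi+p_k\pi^q,\qquad \pi^q_{ab}=q_{ab}\pi_{ab}/q(\pi). \tag{4}$$

If $\nu(\pi)=0$, substitution gives

$$\psi=4(w-1)\pi_{00}\pi_{11}\Big[p_k(1-p_k)\frac{q(\varepsilon)}{q(\pi)}+p_k^2\frac{\det q}{q(\pi)^2}\Big]. \tag{5}$$

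On $X_F$ the table $q$ is constant, and $Z_k/Z=q(\pi)$. Call $P$ *degenerate* on $F$ if some $Z_k$ with $k\ge3$ vanishes identically on $R_F$. This means that $q(\cdot)$ is proportional to $\ell(\cdot)$, in which case the opposite square across event $k$ has odds ratio $1/w$. So a regular belief is never degenerate. For $n=3$, exactly one block has odds ratio $w$ on $F$ and is degenerate there.

**Proposition 4 (Branch Equation)** *If $P$ is not degenerate on $F$, a generic $\xi\in R_F$ is a fold, and $\Gamma_P(\xi)$ has an equation*

$$\Delta_w(p_1,p_2)=\gamma(p_2,\dots,p_n).$$

*Setting $p_k=0$ in $\gamma$, for $k\ge3$, gives the function $\gamma$ of the conditional belief. If $\psi=p_k^r\psi_r+O(p_k^{r+1})$ with $r\ge1$, then $\gamma=p_k^r\,\psi_r|_{\ell=0}+O(p_k^{r+1})$.*

**Proof.** At generic $\xi$ we have $\partial\Delta_w/\partial p_1\neq0$ and $Z_k\ne0$ for $k\ge3$. Hence $\ell=\ell(M)$ and $y=(p_2,\dots,p_n)$ are local coordinates on $X_P$, in which $p_k=0$ defines the face $\omega_k=0$ for $k\ge3$. Also $(\Delta_w,y)$ are local coordinates on prices. By (3), $\mu$ is

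$$(\ell,y)\mapsto(\ell^2+\psi(\ell,y),\,y).$$

Since $\psi$ vanishes on $X_F$, this is a fold. Let $\ell^*(y)$ solve $2\ell+\partial_\ell\psi=0$. Then $\gamma=(\ell^*)^2+\psi(\ell^*,y)$, which restricts to faces as claimed. Under the last hypothesis $\ell^*=O(p_k^r)$, and the expansion follows. □

Two beliefs *agree* on $F$ if they have the same odds ratio $w\neq1$ there, neither is degenerate, and their branch germs coincide at a common fold on $R_F$. By Proposition 3, the choice of that point is immaterial.

### 3.3 THREE SECURITIES

**Proposition 5 (Triangles)** *Let $n=3$, and let $P$ have odds ratio $w\ne1$ on $F$ and be nondegenerate there. If the graph of $P$ is not a triangle, then $\gamma=0$. If it is a triangle, then $\gamma\ne0$, and $w$ and $\gamma$ determine $P$ up to tilt.*

**Proof.** Here $q$ is constant and (5) applies. The numbers $q(\varepsilon)$ and $\det q$ both vanish iff the pairs $\{q_{00},q_{11}\}$ and $\{q_{10},q_{01}\}$ coincide. This says that $q$ depends on at most one event, that is, the graph is not a triangle. In that case $\psi=0$ and $\gamma=0$.

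Otherwise, the leading term of $\gamma/(4(w-1)\pi_{00}\pi_{11})$, as $\pi$ runs along an arc of $R_F$, is

$$p_3\,\frac{q(\varepsilon)}{q(\pi)}\quad\text{if }q(\varepsilon)\ne0,\qquad\quad p_3^2\,\frac{\det q}{q(\pi)^2}\quad\text{if }q(\varepsilon)=0 .$$

Either expression determines, up to one common factor, the values of the linear form $q$ on the arc and at $\varepsilon$. These span all tables. So $q$ is determined up to scale, and together with $w$ it determines $P$ up to tilt. □

### 3.4 MULTIPLE SECURITIES

For regular beliefs, agreement on one square spreads through a whole block. We first recover the chordless cycles through an edge, and then carry agreement around each cycle.

**Proposition 6 (Cycles)** *Let regular beliefs $P$ and $P'$ agree on $F$. Let $U$ be the vertex set of a chordless cycle through the edge $12$ in the graph of $P$. Then $P$ and $P'$, conditioned on $\omega_k=0$ for all $k\notin U$, are tilts of each other.*

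**Proof.** We establish two claims about a regular belief with the given odds ratio on $F$.

(a) If no cycle contains the edge $12$, then $\gamma=0$.

(b) If the whole graph is a cycle, then $\gamma\neq0$, and $\gamma$ determines the belief up to tilt among beliefs of this kind.

A shortest cycle through an edge is chordless. So (a) and (b) imply that the vertex sets of chordless cycles through $12$ are exactly the minimal sets $U\supseteq\{1,2\}$ on which the restriction of $\gamma$ is nonzero. These sets are then the same for $P$ and $P'$, and (b) finishes the proof.

For (a), the edge is a bridge. Every table in $X_P$ therefore has a marginal of the form $M_{ab}=w^{ab}\alpha_a\alpha'_b$, and $\psi=0$.

For (b), Proposition 5 covers triangles, so let $n\ge4$. The belief is then pairwise. For each edge put $\lambda_{ab}=1/(w_{ab}-1)$, where $w_{ab}$ is its odds ratio, and write $V_a=p_a(1-p_a)$.

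Fix $k\ge3$. On $p_k=0$ the table is a Markov chain along the remaining path. Each adjacent pair $a,b$ of the chain has marginal odds ratio $w_{ab}$, as in (a). Writing its covariance as $\eta_{ab}V_aV_b$, this says that

$$1/\eta_{ab}=\lambda_{ab}+p_a+p_b-2p_ap_b-\eta_{ab}V_aV_b . \tag{6}$$

For each edge $ab$ of the cycle with $a\ge3$, take $\eta_{ab}(p_a,p_b)$ to be the holomorphic solution of (6), which equals $1/(\lambda_{ab}+p_b)$ at $p_a=0$. This is the solution that occurs in the chain near $\xi$, because the covariance is divisible by $V_aV_b$ there. The remaining quantity $\eta_{12}$ is a known nonzero function on $R_F$. Let $\Lambda$ be the product of $\eta$ over all edges of the cycle.

Now let $a$ and $b$ be the neighbors of $k$ on the sides of 1 and 2, respectively. Up to scale, $q$ is the conditional expectation of $(\lambda_{ak}+\omega_a)(\lambda_{bk}+\omega_b)$ given $\omega_1,\omega_2$ in the chain. Thus

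$$q=\big(\lambda_{ak}+p_a+\sigma(\omega_1-p_1)\big)\big(\lambda_{bk}+p_b+\sigma'(\omega_2-p_2)\big),$$

where $\sigma$ and $\sigma'$ are the products of the regression slopes along the two arms of the path. Hence

$$q(\varepsilon)=C/\mathrm{cov}_{12},\qquad q(\pi)=(\lambda_{ak}+p_a)(\lambda_{bk}+p_b)+C,$$

where $C=\sigma\sigma'\mathrm{cov}_{12}=\prod_{l\ne k}V_l\prod_{\text{path}}\eta$. These are rational identities, so they hold for complex tables.

By (a), $\nu(\pi)=0$, and so $\mathrm{cov}_{12}=(w-1)\pi_{00}\pi_{11}/w$. Equation (5) and Proposition 4 now give

$$\gamma=4w\,p_k\frac{\Psi}{1+\Psi}+O(p_k^2),\qquad \Psi=\Lambda|_{p_k=0}\prod_{l\neq k}V_l .$$

So $\gamma\ne0$. Moreover, $\gamma$ determines $\Lambda$ whenever $(p_1,p_2)$ is on the conic and some $p_k$ with $k\ge3$ is zero.

It remains to read off the cycle. For $a\ge3$, (6) gives

$$\frac{\partial\ln\Lambda}{\partial p_a}\Big|_{p_a=0}=\sum_{b\text{ adjacent to }a}\Big[\frac{p_b(1-p_b)}{(\lambda_{ab}+p_b)^2}-\frac{1-2p_b}{\lambda_{ab}+p_b}\Big]. \tag{7}$$

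Each bracket has exactly one finite pole, at $p_b=-\lambda_{ab}\notin\{0,1\}$. The left side is known whenever $p_k=0$ for some $k\notin\{1,2,a\}$.

First set $p_3=\dots=p_n=0$ and move along the conic. Then (7) is constant if $a$ is adjacent to neither 1 nor 2. If $a$ is adjacent to 1, its finite poles are the two points with $p_1=-\lambda_{a1}$. If $a$ is adjacent to 2, they are the two points with $p_2=-\lambda_{a2}$. This identifies the edges at 1 and 2, and their odds ratios.

If $n\ge5$, we can vary any single $p_b$ with $b\notin\{1,2,a\}$. This tells whether $ab$ is an edge and, if so, gives $\lambda_{ab}$. If $n=4$, the only remaining edge is $34$, and the value of $\Lambda$ at $p_3=p_4=0$ gives $\lambda_{34}$. □

**Proposition 7 (Turning a Corner)** *Let $P$ be regular, and let its graph be a cycle of length $n\ge3$. For each edge, take the square through the state $0$ on which its endpoints are free. The critical curves of these squares lie on one irreducible component of the critical set of $X_P$.*

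**Proof.** Label the vertices so that the neighbors of 1 are 2 and 3. After a tilt and rescaling, the constant and linear coefficients of $Z$ are 1. The determinant $H$ of the square on an edge $ab$ is then the irreducible polynomial

$$H_{ab}=1+w_{ab}(z_a+z_b+z_az_b).$$

Let $\rho$ be an irreducible factor of $H$ vanishing on the critical curve of the edge $12$. We show that $Z_2$ divides $\rho|_{z_2=0}$, and that it divides $H|_{z_2=0}$ only once. The same holds for the other edge at vertex 2, so the two edges have the same factor $\rho$. Going around the cycle then proves the proposition.

*Reduction to three events.* The multi-affine polynomial $Z_2$ is irreducible, because the belief given $\omega_2=1$ has a connected graph. Its restriction $\tilde Z_2$ to the square on $13$ is irreducible for the same reason. By (2), the cofactor of $Z_2$ in $H|_{z_2=0}$ restricts on that square to $H_{13}\prod_{l\ge4}Z_l$.

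By nondegeneracy, $\tilde Z_2$ is not proportional to $H_{13}$. It is not proportional to any of these $Z_l$ either, since on the $z_1$-axis $Z_2=1+w_{12}z_1$ and $Z_l=1+z_1$. Thus $\tilde Z_2$ does not divide the restricted cofactor. It follows that $Z_2$ occurs only once, and that it suffices to show that $\tilde Z_2$ divides the restriction of $\rho$ to the square on $13$.

The restriction of $\rho$ to the face on $\{1,2,3\}$ has an irreducible factor vanishing on the critical curve of $12$. By (2) and nondegeneracy, this factor divides the determinant of that face. From now on we work on that face, and use $\rho$, $H$ and $Z$ for this factor, determinant and polynomial.

*Three events.* Write $Z=A+Bz_2+Cz_3+Dz_2z_3$, with $A,B,C,D$ affine in $z_1$. By (2),

$$H|_{z_3=0}=H_{12}\,(C+Dz_2),\qquad H|_{z_2=0}=H_{13}\,(B+Dz_3).$$

By regularity all four factors are irreducible, and each has degree one on the $z_1$-axis. Normalize $\rho(0)=1$, and suppose that $Z_2=B+Dz_3$ does not divide $\rho|_{z_2=0}$. Since $H_{12}$ divides $\rho|_{z_3=0}$, comparison on the axis forces

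$$\rho|_{z_2=0}=H_{13},\qquad \rho|_{z_3=0}=H_{12},\qquad w_{12}=w_{13}=w .$$

So $B=C=1+wz_1$, and modulo $z_2z_3$,

$$\rho\equiv B+wA(z_2+z_3),\qquad H/\rho\equiv B+D(z_2+z_3).$$

At $z_1=-1/w$, the quadratic part of $H$ in $(z_2,z_3)$ is therefore $wAD(z_2+z_3)^2$. But by the definition of $H$, that quadratic part is

$$\det\begin{pmatrix}A&-1/w&0&0\\1&1&wz_2&wz_3\\0&-1&Dz_3&Dz_3\\0&-1&Dz_2&Dz_2\end{pmatrix}=wAD\,(z_2-z_3)^2 .$$

Here $A=1-1/w\ne0$. Also $D\neq0$ at the root of $C$, because $C+Dz_2$ is irreducible. This is a contradiction. □

**Proposition 8 (One Square Determines a Block)** *Two regular blocks that agree on some square are equal.*

**Proof.** Choose a state of the square and relabel it $0$. By Propositions 6, 7 and 3, agreement on squares through $0$ passes from one edge of a chordless cycle, in either graph, to all its other edges.

Any two distinct edges of a block lie on a common cycle. Splitting that cycle repeatedly along chords links them by a chain of chordless cycles, in which consecutive cycles share an edge. So the two blocks agree on the square through $0$ along every edge of either graph. In particular, they have the same graph, and the same odds ratios on all squares through $0$.

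If $k$ is an endpoint of an edge, the square along that edge also contains the state obtained by flipping $\omega_k$. We may repeat the argument from that state. In this way we reach every assignment to the events of the block, and the other events do not affect odds ratios. All odds ratios therefore coincide. □

## 4 AGGREGATE DEMAND AND INDIVIDUAL BELIEFS

We now pass from one agent to a group. Section 4.1 proves linear independence, and Section 4.2 applies it.

### 4.1 INDEPENDENCE OF BLOCKS

**Proposition 9 (Cancellation)** *Let $\beta_1,\dots,\beta_r$ be distinct blocks such that $\sum_j a_jh^{\beta_j}$ is constant, with all $a_j\ne0$.*

1. *If $n=3$, no $\beta_j$ is degenerate on any square.*
2. *If no $\beta_j$ is degenerate on $F$, then each one whose odds ratio on $F$ is not 1 agrees on $F$ with another.*

**Proof.** Consider a price derivative, of any positive order, of a component $h_k^{\beta_j}$. It is a rational function of $z$ whose denominator is a product of powers of $H$, $Z$, $Z_k$ and $Z|_{z_k=0}$. None of these vanishes identically on $X_F$. Its restriction to $F$ therefore has the form

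$$\alpha_j+\alpha_j'\sqrt{\Delta_{w_j}},\qquad \alpha_j,\alpha_j'\in\mathbb C(p_1,p_2),$$

where $w_j$ is the odds ratio of $\beta_j$ on $F$. The second term, the *odd part*, is absent when $w_j=1$. The $\Delta_w$ with $w\ne1$ are nonproportional irreducible polynomials, so their square roots and 1 are linearly independent over $\mathbb C(p_1,p_2)$. Hence, for each $w\neq1$ and each such derivative,

$$\sum_{j:\,w_j=w}a_j\alpha_j'=0. \tag{8}$$

Fix $w$, and consider only the blocks with $w_j=w$.

*Part 1.* We apply (8) to $\partial h_3/\partial p_3$. In the notation of (4), $h_3=\ln q(\pi)$. Put $\delta=\mu(\pi^q)-\mu(\pi)$. If $p_3$ increases from zero with $p_1,p_2$ fixed, the marginals of $\pi$ move with velocity $-\delta$. So on $X_F$,

$$\partial h_3/\partial p_3=-\delta\cdot\nabla\ln q(\pi),$$

with the gradient taken in $(p_1,p_2)$. Since $\nabla\ell=\nabla\Delta_w/(2\ell)$, this has at most a simple pole along $R_F$ for a nondegenerate block.

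For the degenerate block we may take $q(\pi)=\ell$, and the derivative is $-\delta\cdot\nabla\Delta_w/(2\ell^2)$. Differentiating (3) along (4), and using (5), gives

$$\delta\cdot\nabla\Delta_w=2\ell\,\big(\ell(\pi^q)-\ell\big)-8(w-1)^2\pi_{00}\pi_{11}/\ell .$$

The first term has no pole on $R_F$, so the derivative has a pole of order exactly three.

Functions of $(p_1,p_2)$ have even order along $R_F$, and odd parts have odd order. The odd part thus has a triple pole for the one degenerate block and at most a simple pole for the others. By (8), the degenerate block does not occur.

*Part 2.* Choose $\xi\in R_F$ generic for all the blocks. On $X_F$, $h_1$ differs by a constant from $\ln(p_1/(1-p_1))-\ln(\pi_{10}/\pi_{00})$. The kernel of $d\mu$ at $\xi$ is the direction $\varepsilon$, along which $h_1$ has derivative $(1-p_2)/(\pi_{00}\pi_{10})\ne0$.

For block $j$, take a fold coordinate $s$ with $s^2=\Delta_w-\gamma_j$. Then $\partial_sh_1\ne0$ at $\xi$. The two local branches of $\partial h_1/\partial p_1$ therefore differ by $\kappa_j/\sqrt{\Delta_w-\gamma_j}$, where $\kappa_j$ is holomorphic and nonzero near $\mu(\xi)$.

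Take a nearby price with $p_3=\dots=p_n=0$ and $\Delta_w\neq0$. Its two local preimages are the points $\pm\ell$ of $X_F$. All derivatives of the difference of branches are then twice the corresponding odd parts. So (8) yields, near this price and with suitable signs of the roots,

$$\sum_{j:\,w_j=w}\frac{a_j\kappa_j}{\sqrt{\Delta_w-\gamma_j}}=0 .$$

This identity continues analytically through a small ball about $\mu(\xi)$ with the hypersurfaces $\Delta_w=\gamma_j$ removed. If one $\gamma_j$ differed from all the others, we could approach a point lying on its hypersurface alone. Exactly one term would be unbounded, which is impossible. □

**Proposition 10 (Linear Independence)** *The functions $h^\beta$ are linearly independent modulo constants as $\beta$ ranges over the regular blocks. If $n\le3$, this holds over all blocks.*

**Proof.** In a nontrivial relation among regular blocks, part 2 of Proposition 9 gives two distinct blocks that agree on a square. This contradicts Proposition 8.

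For $n\le2$ every belief is regular. For $n=3$, the two parts of Proposition 9 again give two distinct blocks that agree on a square. By Proposition 5 they are either the same triangle, or the same single edge with the same odds ratio. Both cases are contradictions. □

### 4.2 WHAT THE MARKET REVEALS

**Theorem 11 (Equivalent Groups)** *Consider two groups satisfying the assumptions of Section 2. Suppose that $n\le3$, or that every belief in the first group is regular. The following are equivalent.*

1. *Their aggregate demands coincide on a nonempty open set of prices.*
2. *Their aggregate demands coincide at all prices.*
3. *They have the same equilibrium prices, the same total tolerance $T$, and the same weight $m(\beta)$ for every block $\beta$.*

**Proof.** By Propositions 1 and 2,

$$\bar x_k(p)=T\ln\frac{1-p_k}{p_k}+\text{const}+\sum_\beta m(\beta)\,h_k^\beta(p). \tag{9}$$

Statements 1 and 2 are equivalent by analyticity. Under 3, the two demands differ by a constant, which vanishes at the common equilibrium. So 3 implies 2.

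Assume 2, and mark the second group with primes. The equilibria coincide, and letting $p_k\to0$ gives $T=T'$. Hence $\sum_it_ih^{P_i}=\sum_it'_ih^{P'_i}$, and $\sum_\beta(m(\beta)-m'(\beta))h^\beta$ is constant. For $n\le3$, Proposition 10 gives $m=m'$.

For $n\ge4$, we first show that the second group is regular too. Restrict the identity between the sums of $h$ to a three-dimensional face. By the case $n=3$, the two groups of conditional beliefs have the same block weights.

Suppose a belief of the second group violated regularity on this face. It would have unequal odds ratios on two opposite squares, and hence a nonzero three-way interaction. Its conditional belief would then be a tilt of a single block on all three events. Some agent of the first group would have the same conditional block, contrary to its regularity.

Both groups are therefore regular, and Proposition 10 gives $m=m'$. □

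The blocks usually belong to identifiable agents. Call a belief *indecomposable* if it has a single block and that block involves all $n$ events. For $n\ge3$ this means that its graph is 2-connected.

**Corollary 12 (Identification of Agents)** *Let $n\ge2$. Suppose that a group's beliefs are regular and indecomposable, and that no two are tilts of each other. This holds for almost every profile of beliefs. Take any other group with the same aggregate demand, and merge those of its agents whose beliefs are tilts of each other, adding their tolerances. Then the agents of the two groups can be matched so that partners have the same tolerance and the same odds ratios on every square.*

**Proof.** Every block of the second group is a block of the first, and so involves all events. Each agent of the second group therefore has at most one block. It has exactly one, because $\sum_\beta m'(\beta)=\sum_\beta m(\beta)=T=T'$. The equality $m=m'$ gives the matching. The exceptional profiles lie in finitely many hyperplanes of the parameters $J_S$. □

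The remaining parameters cannot be recovered. Tilting agent $i$ by $e^{\theta_i\cdot\omega}$ adds $t_i\theta_i$ to its demand, so any tilts with $\sum_it_i\theta_i=0$ leave $\bar x$ unchanged. The marginal probabilities of all agents but one can thus be reset at will. The observer learns how each agent thinks the events depend on one another, without learning how likely that agent thinks any of them is.

The next consequence needs no regularity. It gives the exact scope of the super-agent in these markets.

**Corollary 13 (Existence of a Super-Agent)** *For any $n$, a group has the demand of a single agent of the kind in Section 2 iff all its beliefs are tilts of one another.*

**Proof.** If $P_i\propto Pe^{\theta_i\cdot\omega}$, take tolerance $T$ and the tilt of $P$ by $\sum_it_i\theta_i/T$. Conversely, (1) forces a super-agent to have tolerance $T$. Restrict to a square and apply Theorem 11 with $n=2$. If the super-agent's odds ratio there is not 1, its block has weight $T$, so every agent shares it. If the odds ratio is 1, no agent has a block on that square. So all odds ratios are common to the group. □

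Finally, the identified parameters suffice to price securities that have never traded.

**Corollary 14 (New Securities)** *Under the hypotheses of Corollary 12, aggregate demand determines the equilibrium prices of every market formed by adding nonredundant securities on the same states.*

**Proof.** Take a second group with the same aggregate demand. Each of its agents $j$ has a belief proportional to $P_ie^{\theta_j\cdot\omega}$ for some $i$, and the tolerances of the agents assigned to $i$ sum to $t_i$. In the enlarged market, agent $j$ demands $t'_j/t_i$ times what $i$ demands, plus $t'_j\theta_j$ in the original securities. The aggregate demands thus differ by $\sum_jt_j'\theta_j$. This is also their difference in the original market, so it is zero. □

This conclusion can fail when beliefs have several blocks. Take three events, equal tolerances, and all marginals equal to $1/2$. In one group, an agent believes in a Markov chain $1-2-3$, and a second agent believes the events independent. In another group, one agent holds only the link $1-2$ of that chain, and the other holds only the link $2-3$. By Theorem 11 the two groups have identical demand.

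Now add a security on the conjunction of events 1 and 3. The prices $(\tfrac12,\tfrac12,\tfrac12,\tfrac14)$ clear the market for the second group, since neither agent trades. They do not clear it for the first, where only the believer in the chain wishes to trade.

## 5 RELATED WORK

The market model is that of Pennock and Wellman [1997]. They prove the super-agent property for one security and the separation of demand for independent events, and leave dependent, overlapping events uncharacterized at the level of the group. Proposition 2 extends their separation result, and Proposition 10 is a converse to this extension.

Later analyses treat markets that span the agents' disagreements. Pennock and Wellman [2000] show that a market structured on a shared decomposable network allocates risk optimally under constant risk aversion. Abernethy et al. [2014] and Dudík et al. [2017] study traders whose beliefs lie in the exponential family generated by the securities. In our terms these beliefs are tilts of one another, and Corollary 13 shows that a super-agent exists in no other case in our setting.

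Kübler and Polemarchakis [2017] identify beliefs from an individual's asset demand. Individuals can also be identified from market data when their endowments are observed and varied separately [Kübler and Polemarchakis, 1999; Chiappori et al., 2004; Kübler et al., 2021]. We use no individual variation. Varying cash holdings would not help here, since demand under constant risk aversion does not depend on wealth.

The closest work in aim recovers a population from aggregate data alone. Sandomirskiy and Ushchev [2024] express the aggregation of homothetic consumers as an average of logarithmic expenditure functions. They obtain identification when that average has a unique decomposition, for example for linear or Leontief preferences over two goods. We use the same general reduction, from identification to uniqueness of a linear decomposition. Hugonnier and Nik Nejad [2025] recover the distribution of wealth across beliefs from price and interest-rate paths, in a continuous-time economy with constant relative risk aversion. We know of no earlier result that identifies the dependence structures of individual traders from static aggregate demand, or that characterizes the ambiguity by blocks.

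Several of our tools are classical. Proposition 2 is a form of the junction-tree decomposition of entropy [Wainwright and Jordan, 2008]. Related decompositions are familiar for the Legendre transform of the Ising model [Vasil'ev and Radzhabov, 1975; Mastromatteo, 2012]. The square root for a $2\times2$ table with given marginals and odds ratio appears in Plackett [1965]. The complex fibers of maps such as $\mu$ are studied under the name of maximum likelihood degree [Améndola et al., 2019]. Recovering a cover from its branch locus is the theme of Chisini's conjecture [Kulikov, 1999], although we use no result from that literature.

## 6 CONCLUSION

We have characterized what aggregate demand reveals about a finite group with constant risk aversion and full-support beliefs, trading one security on each of $n$ logically independent events. If $n\le3$ or the beliefs are regular, it reveals exactly the equilibrium prices, the total risk tolerance, and the weight of every block. For $n\ge2$ and almost every group, this identifies each member's risk aversion and dependence structure. A complete market on the same events would conceal both.

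Two limitations remain. For $n\ge4$ we have not settled the case in which both groups contain irregular beliefs, and we know no counterexample there. Also, the results concern exact observations and rely on analytic continuation, so they give no bound on the precision an observer would need. How much can be recovered from noisy prices is a natural next question.
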